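\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem*{remark}{{\bf Remark}}
\newcommand{\sel}{\textbf{nbdSelect}}
\newcommand{\ver}{\textbf{nbdVerify}}
\newcommand{\found}{\textsc{nbdFound}}
\newcommand{\dm}{d_{\max}}
\newcommand{\dbar}{\bar d_{\max}}
\newcommand{\cmin}{C_{\min}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Short Proofs of the Guarantees for Active Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner who may choose which variables to observe can recover a sparse
graphical model without observing all of them equally often. Dasarathy, Singh,
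Balcan and Park gave a general framework for doing so, with two Gaussian
instances that use $\mathcal{O}(\dbar p\log p)$ scalar samples, where $\dbar$
is the average local maximum degree. We give short proofs of their guarantees
for the framework and for both instances. The framework is handled by a union
bound over a list of subroutine calls that depends only on the graph. The
instances need no analytic input beyond the textbook tail bounds for one
Gaussian and one $\chi^2$ variable. In particular, we avoid the density of the
sample correlation coefficient, singular value bounds for random matrices, and
existing support recovery theorems for the Lasso. The constants are explicit,
the results hold for every $p\geq 2$, and several of the original assumptions
turn out to be unnecessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graphical model records which variables of a large system interact directly.
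When every scalar measurement has a price, it is wasteful to keep measuring a
part of the system whose structure is already known. Dasarathy, Singh, Balcan
and Park \cite{DSBP} turned this observation into an algorithm that stops
sampling a vertex once the neighborhoods of that vertex and of all its
neighbors have been found.

Their main result is that the cost of a vertex is then governed by the largest
degree in its own neighborhood. It consists of a theorem about an abstract
framework and two theorems about Gaussian instances of it. One instance
(AdPaCT) tests partial correlations, and the other (AMPL) uses the Lasso. We
prove all three theorems for the same algorithms and keep their numbering. Each
proof rests on one observation.
\begin{enumerate}
\item \emph{An error-free run is not adaptive.} The sets it samples and the
calls it makes can be read off from the graph. It is enough to bound the failure
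probability of each of these calls, with no conditioning on earlier rounds.
\item \emph{Two regressions bracket a correlation.} Regressing a data vector
$y$ on $x$ shows that the sample correlation is close to $\rho R$, where
$R=\|x\|/\|y\|$. Regressing $x$ on $y$ shows that it is close to $\rho/R$. Since
$\rho$ lies between these two numbers, $R$ never has to be estimated.
\item \emph{The Lasso needs only $2k$ values of a quadratic form.} For a vertex
of degree $k$, everything we need about the inverse Gram matrix follows from its
quadratic form at $2k$ fixed vectors. Each value is a constant divided by a
$\chi^2$ variable.
\end{enumerate}

The statements in \cite{DSBP} need a few small repairs, whichever proof is used.
These concern isolated vertices, the calls covered by the hypotheses of
Theorem~\ref{thm:meta}, and a numerical factor in the budgets of
Theorems~\ref{thm:adpact} and~\ref{thm:ampl}. We explain each where it arises.
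None changes the rate for graphs without isolated vertices.

\subsection{Related Work}

The algorithms, the theorems and the parameter $\dbar$ are due to \cite{DSBP}.
So is the key structural fact, that the neighbors of an unresolved vertex are
still being sampled. Our proof of Theorem~\ref{thm:meta} is a streamlining of
theirs, and the larger savings are in the two Gaussian theorems. Scarlett and
Cevher \cite{SC} proved lower bounds in the same sampling model.

For partial correlations, \cite{DSBP} quotes an inequality of Kalisch and
B\"uhlmann \cite{KB}, which is derived from Hotelling's formula for the density
of the sample correlation. Later arguments avoid that formula. Wang et al.\
\cite[Lemma C.1]{WGTAB} bound two sample variances and a sample covariance and
carry the errors through the quotient, while \cite{WFPY} combines a regression
with tail bounds for $t$, $F$ and $\chi^2$ variables. Our
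Lemma~\ref{lem:corr} uses two classical devices: Fisher's reduction of partial
to ordinary correlation \cite{Fisher}, and the decomposition behind Student's
test for a slope (see, e.g., \cite{Ruben}). We add the bracketing step, which we
have not seen elsewhere. It is related to the way Misra, Vuffray and Lokhov
\cite{MVL} cancel unknown scales by multiplying two opposite regression
coefficients, an identity that we also use in \eqref{eq:betamin}.

Neighborhood selection by the Lasso is due to Meinshausen and B\"uhlmann
\cite{MB}. The analysis in \cite{DSBP} invokes Wainwright's theorem for Gaussian
designs \cite[Theorem 3]{W09}, after strengthening one of its lemmas by a
three-case argument based on singular value bounds. We prove the required
statement directly. The candidate solution and the check of its optimality are
those of Fuchs \cite{Fuchs} and Wainwright \cite{W09}. The $\chi^2$ law of an
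inverse Wishart quadratic form is classical. Dossal et al.\ \cite{DCPF} use it
for isotropic designs to bound the Lasso residual, and treat the coefficients by
separate arguments; Kolar and Liu \cite{KL} study similar quantities in
discriminant analysis. We obtain both bounds from that one law by polarization,
the device by which random projections are shown to preserve inner products.

\section{Problem Statement}
\label{sec:prelim}

Let $G=([p],E)$ be a graph with $p\geq2$ vertices. Vertex $i$ has neighborhood
$N(i)$, closed neighborhood $\overline N(i)=N(i)\cup\{i\}$ and degree $d_i$. Set
\[
\dm^i=\max_{j\in\overline N(i)}\max\{d_j,1\},\qquad
\dm=\max_i \dm^i,\qquad
\dbar=\frac1p\sum_{i=1}^p \dm^i .
\]
Without isolated vertices these are the definitions of \cite{DSBP}. An isolated
vertex must be given a positive weight because it too is sampled; compare the
factor $1+\dbar$ in \cite{SC}.

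A random vector $X\in\mathbb{R}^p$ is Markov with respect to $G$. The learner
repeatedly chooses a set $F\subseteq[p]$ and receives fresh independent copies
of $X_F$, paying $|F|$ scalar samples for each. Its \emph{total sample
complexity} at confidence $1-\delta$ is at most $B_0$ if, with any budget
$B\geq B_0$, it outputs $G$ with probability at least $1-\delta$.

Except in Theorem~\ref{thm:meta}, we take $X\sim\mathcal{N}(0,\Sigma)$, where
$K=\Sigma^{-1}$ satisfies $K_{ij}=0$ for distinct nonadjacent $i,j$. Put
$\tau=\max_i\Sigma_{ii}$ and $\beta^i_j=-K_{ij}/K_{ii}$. The variable
$W_i=(KX)_i/K_{ii}$ is uncorrelated with every $X_j$, $j\neq i$, because
$K\Sigma=I$. Hence
\begin{equation}
X_i=\sum_{j\in N(i)}\beta^i_jX_j+W_i,\qquad
W_i\text{ is independent of }(X_j)_{j\neq i},
\label{eq:reg}
\end{equation}
and both terms on the right have variance at most $\tau$. This is an identity
between random variables, so it holds whichever coordinates are observed.

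The only analytic results that we quote are the following bounds, for a standard
normal $Z$, $x\geq0$ and $0<\eta<1$ (for the second, see
\cite[Example 2.11]{W19}):
\begin{equation}
\PP[|Z|\geq x]\leq e^{-x^2/2},\qquad
\PP\bigl[|\chi^2_\nu/\nu-1|\geq\eta\bigr]\leq 2e^{-\nu\eta^2/8}.
\label{eq:tails}
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\ell$ ranges over
$1,2,4,\ldots$, and $\delta\in(0,1)$ is fixed. We write $D=\log_2(64/\delta)$,
so that $D\geq6$ and $p^{3-D}\leq\delta/8$.

\section{A General Framework for Active Graphical Model Selection}
\label{sec:meta}

Algorithm~\ref{alg:meta} is the framework of \cite{DSBP}. The subroutine \sel{}
proposes a neighborhood, and \ver{} accepts or rejects the proposal. We call one
pass through the loop \emph{round $\ell$}.

\begin{algorithm}[h]
\caption{Active neighborhood selection \cite{DSBP}}
\label{alg:meta}
\begin{algorithmic}[1]
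\Require budget $B$, batch sizes $g(\cdot)$ and $h(\cdot)$, subroutines \sel{}
and \ver{}
\State $\ell\gets1$, $F\gets[p]$, \found{} $\gets\emptyset$
\Repeat
\State Draw two fresh batches of $g(\ell)$ and $h(\ell)$ samples of $X_F$
\For{$i\notin$ \found{}}
\State Run \sel{} on the first batch to get $\widehat N(i)\subseteq F$ with
$|\widehat N(i)|\leq\ell$
\State Add $i$ to \found{} if \ver{} accepts $\widehat N(i)$ on the second batch
\EndFor
\State Remove from $F$ every $i$ with $\{i\}\cup\widehat N(i)\subseteq$ \found{}
\State $\ell\gets2\ell$
\Until{$\ell\geq2p$, or \found{} $=[p]$, or more than $B$ scalars have been drawn}
\State \Return the graph with edges $\{i,j\}$, $i\in[p]$, $j\in\widehat N(i)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:meta}
Suppose that for every $\ell<2\dm$, every vertex $i$, and all fixed sets
$F\supseteq\overline N(i)$ and $H\subseteq F$ with $|H|\leq\ell$, each of the
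following holds with probability at least $1-\delta/(2p\dm)$.
\begin{enumerate}
\item[(C1)] If $d_i\leq\ell$, then \sel{}, run on $g(\ell)$ samples of $X_F$,
outputs $N(i)$.
\item[(C2)] \ver{}, run on $h(\ell)$ samples of $X_F$, accepts $H$ exactly when
$N(i)\subseteq H$.
\end{enumerate}
If
\[
B\geq B^\ast:=\sum_{i\in[p]}\ \sum_{k=0}^{\lceil\log_2\dm^i\rceil}
\bigl(g(2^k)+h(2^k)\bigr),
\]
then with probability at least $1-\delta$ Algorithm~\ref{alg:meta} outputs $G$
and draws at most $B^\ast$ scalars.
\end{theorem}

\begin{remark}
We have worded the hypotheses of \cite{DSBP} so that they cover the calls that
the algorithm makes. There, (C1) is imposed only for $\ell\leq\dm$. This is not
enough: if $\dm=3$, it allows \sel{} to output anything in the decisive round
$\ell=4$. Also, (C2) is phrased there for $h(|H|)$ samples, although the
algorithm supplies $h(\ell)$. That version implies ours when $h$ is
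nondecreasing and surplus samples are discarded.
\end{remark}

The proof, in Appendix~\ref{app:meta}, lists the calls of an error-free run and
takes a union bound over them. The same list serves for the next two theorems.

\section{The AdPaCT Algorithm}
\label{sec:adpact}

For distinct $i,j\notin S$, let $\rho_{i,j\mid S}$ be the partial correlation of
$X_i$ and $X_j$ given $X_S$. Arrange a batch of samples as the rows of a matrix
$\bX$. The empirical partial correlation $\widehat\rho_{i,j\mid S}$ is the
cosine of the angle between the columns $\bX_i$ and $\bX_j$ after both are
projected onto the orthogonal complement of the columns of $\bX_S$.
Equivalently, it is obtained by inverting the block of $\bX^T\bX$ indexed by
$S\cup\{i,j\}$. Given a threshold $\xi$, say that $S\subseteq F\setminus\{i\}$
\emph{passes} for $i$ if
\[
|\widehat\rho_{i,j\mid S}|\leq\xi\qquad
\text{for all }j\in F\setminus(S\cup\{i\}).
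\]

AdPaCT is Algorithm~\ref{alg:meta} with $g(\ell)=\lceil c\ell\log p\rceil$ and
$h(\ell)=0$. Its \sel{} tries the sizes $\ell/2<k\leq\ell$ in increasing order.
At the first size for which some set passes, it outputs a passing set (the rule
for choosing among several will not matter). If no set passes, it outputs
$\emptyset$ and reports failure. Its \ver{} accepts unless failure was reported.
To allow isolated vertices, we let round $1$ try $k=0$ first. If $G$ has no such
vertices, the proof applies equally without this addition.

The assumptions of \cite{DSBP} are as follows.
\begin{enumerate}
\item[(A1)] Faithfulness: $\rho_{i,j\mid S}=0$ only if $S$ separates $i$ from
$j$ in $G$.
\item[(A2)] Every nonzero $\rho_{i,j\mid S}$ satisfies
$m\leq|\rho_{i,j\mid S}|\leq M$, where $0<m\leq1$.
\end{enumerate}
We use them only through the consequence
\begin{equation}
|\rho_{i,j\mid S}|\geq m\qquad
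\text{whenever }\{i,j\}\in E\text{ and }i,j\notin S.
\label{eq:edge}
\end{equation}

\begin{theorem}
\label{thm:adpact}
Assume (A1) and (A2). Let $\xi=m/2$, $c\geq40D/m^2$ and
$B\geq4c\,\dbar\,p\log p$. With probability at least $1-\delta$, AdPaCT outputs
$G$, draws at most $4c\,\dbar\,p\log p$ scalars, and performs
$\mathcal{O}(p^{\dm+2})$ arithmetic operations, where the implied constant
depends only on $c$.
\end{theorem}

\begin{remark}
The budget is printed in \cite{DSBP} as $2c\,\dbar\,p\log p$, here and for AMPL.
The factor $2$ is a slip in evaluating $B^\ast$. On a $5$-regular graph, an
error-free run samples every vertex in rounds $1,2,4,8$. It therefore draws at
least $15c\,p\log p$ scalars with AdPaCT and twice as many with AMPL, against a
printed bound of $10c\,p\log p$. Only the normalization of the unspecified
constant is affected. For instance, writing
$g(\ell)=\lceil c'\ell\log(p)/2\rceil$, as in \cite[Appendix B]{DSBP}, turns our
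$4c$ into $2c'$.
\end{remark}

The proof, in Appendix~\ref{app:adpact}, shows that the sets that pass are
exactly those that contain $N(i)$.

\section{The AMPL Algorithm}
\label{sec:ampl}

AMPL is Algorithm~\ref{alg:meta} with
$g(\ell)=h(\ell)=\lceil c\ell\log p\rceil$. With $n=g(\ell)$ and
$\lambda=\lambda_\ell$, its \sel{} minimizes
\begin{equation}
\Phi(u)=\frac1{2n}\bigl\|\bX_i-\bX_{F\setminus\{i\}}u\bigr\|^2+\lambda\|u\|_1 .
\label{eq:lasso}
\end{equation}
It outputs the support of a minimizer, cut down if necessary to the $\ell$
coordinates of largest magnitude. Its \ver{} accepts a set if that set passes on
the second batch. Two more assumptions are made for every nonempty neighborhood
$S=N(i)$.
\begin{enumerate}
\item[(A3)] $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\leq1-\gamma$ for all
$j\notin\overline N(i)$, where $0<\gamma\leq1$.
\item[(A4)] The eigenvalues of $\Sigma_{SS}$ lie in $[\cmin,C_{\max}]$, where
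$\cmin>0$.
\end{enumerate}
Let $\theta$ be the largest absolute row sum among the matrices
$\Sigma_{N(i)N(i)}^{-1}$, and let $\beta_{\min}$ be the least $|\beta^i_j|$ over
all $i$ and all $j\in N(i)$.

\begin{theorem}
\label{thm:ampl}
Assume (A1)--(A4). Let $\xi=m/2$ and $B\geq8c\,\dbar\,p\log p$, and suppose that
for all $\ell$
\begin{equation}
c\geq64D\max\Bigl\{\frac1{m^2},\frac{\tau}{\gamma^2\cmin}\Bigr\},\qquad
\lambda_\ell\geq\frac{3\tau}{\gamma}\sqrt{\frac{D}{c\ell}},\qquad
4\theta\lambda_\ell+4\sqrt{\frac{\tau D}{c\,\cmin}}<\beta_{\min}.
\label{eq:params}
\end{equation}
With probability at least $1-\delta$, AMPL outputs $G$, draws at most
$8c\,\dbar\,p\log p$ scalars, and solves at most $p\dm$ Lasso programs.

Moreover, \eqref{eq:params} holds for the constant choice
$\lambda_\ell=3\tau\gamma^{-1}\sqrt{D/c}$ as soon as $c$ exceeds a threshold
that depends only on $m,\gamma,\cmin,\tau,\theta$ and $\delta$.
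\end{theorem}

\begin{remark}
Theorem 3 of \cite{DSBP} asserts that there are constants $C_1,C_2,C_3$,
depending on $\Sigma,m,\delta$, for which AMPL succeeds with $c=C_1$ and
$\lambda_\ell=\sqrt{2C_2\tau/(C_1\gamma^2)}$, provided that $m$ exceeds an
expression involving these constants. Taking $C_2=9\tau D/2$ gives our constant
choice of $\lambda_\ell$. The last sentence of Theorem~\ref{thm:ampl} therefore
yields that assertion, with the budget repaired as above, and no proviso on $m$
is needed. As in \cite{DSBP}, computation is counted in Lasso calls.
\end{remark}

The verifier is the test already analyzed for AdPaCT, so the only further
ingredient is support recovery for the Lasso. The proof is in
Appendix~\ref{app:ampl}.

\section{Discussion}

The proofs do not use $M$ or $C_{\max}$, and they use faithfulness only along
edges. Marginalization needs no separate treatment, since \eqref{eq:reg} is
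available whenever $\overline N(i)$ is observed. We have not optimized the
constants. In particular, Lemma~\ref{lem:lasso} gives the order $k\log p$ that
Theorem~\ref{thm:ampl} requires, but not the sharp threshold constant of
\cite{W09}. Lemma~\ref{lem:run} applies to any distribution, whereas
Lemmas~\ref{lem:corr} and~\ref{lem:lasso} owe their brevity to the rotational
invariance of the Gaussian law. It would be interesting to find equally short
arguments for Ising models.

\begin{thebibliography}{99}

\bibitem{DSBP}
G.~Dasarathy, A.~Singh, M.-F. Balcan, and J.~H. Park, ``Active learning
algorithms for graphical model selection,'' in {\em AISTATS}, 2016.
arXiv:1602.00354.

\bibitem{SC}
J.~Scarlett and V.~Cevher, ``Lower bounds on active learning for graphical model
selection,'' in {\em AISTATS}, 2017. arXiv:1607.02413.

\bibitem{KB}
M.~Kalisch and P.~B\"uhlmann, ``Estimating high-dimensional directed acyclic
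graphs with the PC-algorithm,'' {\em Journal of Machine Learning Research},
vol.~8, pp.~613--636, 2007.

\bibitem{WGTAB}
Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam, and A.~Bhattacharyya, ``Optimal
estimation of Gaussian (poly)trees,'' arXiv:2402.06380, 2024.

\bibitem{WFPY}
S.~Wang, J.~Fan, G.~Pocock, and M.~Yuan, ``Structured correlation detection with
application to colocalization analysis in dual-channel fluorescence microscopic
imaging,'' arXiv:1604.02158, 2016.

\bibitem{Fisher}
R.~A. Fisher, ``The distribution of the partial correlation coefficient,''
{\em Metron}, vol.~3, pp.~329--332, 1924.

\bibitem{Ruben}
H.~Ruben, ``Some new results on the distribution of the sample correlation
coefficient,'' Technical Report 59, University of Minnesota, 1965.

\bibitem{MVL}
S.~Misra, M.~Vuffray, and A.~Y. Lokhov, ``Information theoretic optimal learning
of Gaussian graphical models,'' in {\em COLT}, pp.~2888--2909, 2020.
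arXiv:1703.04886.

\bibitem{MB}
N.~Meinshausen and P.~B\"uhlmann, ``High-dimensional graphs and variable
selection with the Lasso,'' {\em Annals of Statistics}, vol.~34,
pp.~1436--1462, 2006.

\bibitem{W09}
M.~J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity
recovery using $\ell_1$-constrained quadratic programming (Lasso),'' {\em IEEE
Transactions on Information Theory}, vol.~55, pp.~2183--2202, 2009.

\bibitem{Fuchs}
J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,''
{\em IEEE Transactions on Information Theory}, vol.~50, pp.~1341--1344, 2004.

\bibitem{DCPF}
C.~Dossal, M.-L. Chabanol, G.~Peyr\'e, and J.~Fadili, ``Sharp support recovery
from noisy random measurements by $\ell_1$ minimization,'' arXiv:1101.1577, 2011.

\bibitem{KL}
M.~Kolar and H.~Liu, ``Optimal feature selection in high-dimensional
discriminant analysis,'' arXiv:1306.6557, 2013.

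\bibitem{W19}
M.~J. Wainwright, {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:meta}}
\label{app:meta}

Let $\ell_i$ be the least of $1,2,4,\ldots$ that is at least $d_i$, and put
\[
L_i=\max_{j\in\overline N(i)}\ell_j=2^{\lceil\log_2\dm^i\rceil},\qquad
F_\ell=\{i:L_i\geq\ell\}.
\]
We may suppose that the batches for all rounds are drawn in advance as full
copies of $X$, along with any randomness used by the subroutines. The algorithm
sees and pays for only the coordinates that it requests.

For $\ell\leq\ell_i$, the \emph{trial} $(i,\ell)$ consists of running the two
subroutines for vertex $i$ on the batches of round $\ell$, restricted to the
nonrandom set $F_\ell$. It is defined whether or not the algorithm performs it.
Note that $\overline N(i)\subseteq F_\ell$, since $L_j\geq\ell_i$ for all
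$j\in\overline N(i)$. Call the trial \emph{good} if $\ell<\ell_i$ and it
rejects, or if $\ell=\ell_i$ and it selects and accepts $N(i)$. As
$1+\log_2\ell_i\leq\dm$, there are at most $p\dm\leq p^2$ trials.

\begin{lemma}
\label{lem:run}
If $B\geq B^\ast$ and all trials are good, then Algorithm~\ref{alg:meta}
performs exactly these trials, draws $B^\ast$ scalars, and outputs $G$.
\end{lemma}

\begin{proof}
We claim that round $\ell$ starts with $F=F_\ell$ and
\found{} $=\{i:\ell_i<\ell\}$, and that these vertices have their correct
neighborhoods. This is true for $\ell=1$. If it is true for $\ell$, the round
performs the trials $(i,\ell)$. It thus finds the correct neighborhoods of the
vertices with $\ell_i=\ell$, accepts nothing else, and removes from $F$ the
vertices with $L_i\leq\ell$. This is the claim for $2\ell$.

Vertex $i$ is therefore sampled in the rounds $\ell\leq L_i$, whose costs add up
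to $B^\ast$, so the budget is never exceeded. If $i$ is still unresolved after
round $\ell$, then $2\ell<2d_i<2p$. Hence the loop ends only when all
neighborhoods have been found.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
In trial $(i,\ell)$ the proposal $H$ is independent of the second batch, so (C2)
applies to it. If $\ell<\ell_i$, then $|H|\leq\ell<d_i$, and the trial is good
unless the verifier errs. If $\ell=\ell_i$, it is good unless the event in (C1)
or the event in (C2) fails. Each trial is thus bad with probability at most
$\delta/(p\dm)$. A union bound and Lemma~\ref{lem:run} finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:adpact}}
\label{app:adpact}

\begin{lemma}
\label{lem:test}
Assume \eqref{eq:edge}, and let $\xi=m/2$ and $c\geq40D/m^2$. Fix $i$ and
$F\supseteq\overline N(i)$, and draw $n=\lceil c\ell\log p\rceil$ samples of
$X_F$. With probability at least $1-2p^{1-D}$, the sets
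$S\subseteq F\setminus\{i\}$ of size at most $\ell$ that pass for $i$ are
exactly those that contain $N(i)$.
\end{lemma}

\begin{proof}
There are at most $p^{\ell+1}$ pairs $(j,S)$. We have $n-|S|-1\geq n/2$ and
$\log(1+m^2/4)\geq m^2/5$. By Lemma~\ref{lem:corr} in
Appendix~\ref{app:help}, all pairs satisfy
$|\widehat\rho_{i,j\mid S}-\rho_{i,j\mid S}|<m/2$, except with probability at
most
\[
2p^{\ell+1}e^{-nm^2/20}\leq2p^{\ell+1-2D\ell}\leq2p^{1-D}.
\]
On this event, a set $S\supseteq N(i)$ passes because all the
$\rho_{i,j\mid S}$ vanish by \eqref{eq:reg}. Any other $S$ misses a neighbor
$j\in F$, for which $|\widehat\rho_{i,j\mid S}|>m/2$ by \eqref{eq:edge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adpact}]
With probability at least $1-2p^{3-D}\geq1-\delta$, the conclusion of
Lemma~\ref{lem:test} holds in every trial. If $\ell<\ell_i$, then no set passes.
If $\ell=\ell_i$, then $d_i$ is among the sizes to be tried, and $N(i)$ is the
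only passing set of size at most $d_i$. So all trials are good.

Vertex $i$ is sampled in $1+\log_2L_i\leq3\log_2p\leq c\log p$ rounds, whence
\begin{equation}
\sum_{\ell\leq L_i}\lceil c\ell\log p\rceil
\leq(2L_i-1)c\log p+c\log p\leq4c\,\dm^i\log p .
\label{eq:budget}
\end{equation}
Thus $B^\ast\leq4c\,\dbar\,p\log p$, and Lemma~\ref{lem:run} applies.

Finally, each vertex tries each size $k\leq\dm$ at most once. A size involves at
most $p^{k+1}/k!$ partial correlations, each computed from the Gram matrix in
$\mathcal{O}((k+2)^3)$ operations. Since $\sum_k(k+2)^3/k!$ converges, the total
is $\mathcal{O}(p^{\dm+2})$. Forming the Gram matrices costs
$\mathcal{O}(c\,p^2\dm\log p)$, and $\dm\log p\leq p^{\dm}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ampl}}
\label{app:ampl}

\begin{proof}
Consider a trial $(i,\ell)$. By Lemma~\ref{lem:test}, except with probability
$2p^{1-D}$, the verifier accepts exactly the proposals that contain $N(i)$. If
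$\ell<\ell_i$, this already makes the trial good.

If $\ell=\ell_i$, we also apply Lemma~\ref{lem:lasso} in
Appendix~\ref{app:help}, with $k=d_i\leq\ell$ and $t=D\log p$. Since
$t/n\leq D/(c\ell)$, its hypotheses follow from \eqref{eq:params}; in
particular, the left side of the first inequality in \eqref{eq:lassocond} is at
most $4\gamma^2/9+\gamma^2/4$. So the proposal is $N(i)$, except with
probability $5p^{1-D}$.

All trials are therefore good with probability at least
$1-7p^{3-D}\geq1-\delta$. By \eqref{eq:budget},
$B^\ast\leq8c\,\dbar\,p\log p$, and each trial solves one Lasso program.
Lemma~\ref{lem:run} gives the first assertion.

For the second, let $\{i,j\}\in E$. By \eqref{eq:edge},
$\beta^i_j\beta^j_i=K_{ij}^2/(K_{ii}K_{jj})
=\rho_{i,j\mid[p]\setminus\{i,j\}}^2\geq m^2$. By (A4) and \eqref{eq:reg},
$\cmin(\beta^j_i)^2\leq
\operatorname{Var}\bigl(\sum_{a\in N(j)}\beta^j_aX_a\bigr)\leq\tau$. Hence
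\begin{equation}
\beta_{\min}\geq m^2\sqrt{\cmin/\tau}.
\label{eq:betamin}
\end{equation}
For $\lambda_\ell=3\tau\gamma^{-1}\sqrt{D/c}$, the middle condition in
\eqref{eq:params} is automatic, and the last one holds whenever
\[
c>\frac{\tau D}{m^4\cmin}
\Bigl(\frac{12\theta\tau}{\gamma}+4\sqrt{\frac{\tau}{\cmin}}\Bigr)^2 .
\qedhere
\]
\end{proof}

\section{Helpful Results}
\label{app:help}

\subsection{Concentration of Partial Correlation Coefficients}

\begin{lemma}
\label{lem:corr}
Let $\widehat\rho_{i,j\mid S}$ be computed from $n$ samples, and let
$\nu=n-|S|-1\geq1$. For every $\epsilon>0$,
\[
\PP\bigl[|\widehat\rho_{i,j\mid S}-\rho_{i,j\mid S}|\geq\epsilon\bigr]
\leq2(1+\epsilon^2)^{-\nu/2}.
\]
\end{lemma}

\begin{proof}
Drop the subscripts; $|\rho|<1$ because $\Sigma$ is nonsingular. Each of
$X_i,X_j$ is a linear function of $X_S$ plus a residual, and the pair of
residuals is independent of $X_S$ and has correlation $\rho$. Condition on
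$\bX_S$ and choose an orthonormal basis of the orthogonal complement of its
columns. Up to positive factors, the projections of $\bX_i$ and $\bX_j$ become
vectors $x,y\in\mathbb{R}^{\nu+1}$ whose coordinates form independent pairs of
standard normals with correlation $\rho$. The cosine of their angle is
$\widehat\rho$.

The vector $y-\rho x$ is a spherical Gaussian independent of $x$. Its component
along $x$ is $\widehat\rho\|y\|-\rho\|x\|$. Its component orthogonal to $x$ is
that of $y$, and so has length at most $\|y\|$. The ratio of the first component
to the length of the second has the law of $Z/\sqrt{\chi^2_\nu}$, with numerator
and denominator independent. With $R=\|x\|/\|y\|$, the Gaussian bound in
\eqref{eq:tails} gives
\[
\PP\bigl[|\widehat\rho-\rho R|\geq\epsilon\bigr]
\leq\PP\Bigl[|Z|\geq\epsilon\sqrt{\chi^2_\nu}\Bigr]
\leq\mathbb{E}\,e^{-\epsilon^2\chi^2_\nu/2}=(1+\epsilon^2)^{-\nu/2}.
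\]
Exchanging $x$ and $y$ gives the same bound for $|\widehat\rho-\rho/R|$. If the
interval $(\widehat\rho-\epsilon,\widehat\rho+\epsilon)$ contains both $\rho R$
and $\rho/R$, then it contains $\rho$.
\end{proof}

\subsection{Support Recovery for Lasso}

\begin{lemma}
\label{lem:lasso}
Assume (A3) and (A4). Fix $i$ and $F\supseteq\overline N(i)$, and put $k=d_i$.
Let $t\geq1$, $\lambda>0$ and $n\geq64t\max\{k,1\}$ satisfy
\begin{equation}
\frac{4\tau t}{n}\Bigl(\frac{\tau}{\lambda^2}+\frac{4k}{\cmin}\Bigr)<\gamma^2,
\qquad
4\theta\lambda+4\sqrt{\frac{\tau t}{n\cmin}}<\beta_{\min}.
\label{eq:lassocond}
\end{equation}
With probability at least $1-5pe^{-t}$, the function $\Phi$ in \eqref{eq:lasso}
has a unique minimizer, and its support is $N(i)$.
\end{lemma}

\begin{proof}
Write $S=N(i)$, $\beta=(\beta^i_a)_{a\in S}$, $s=\operatorname{sign}(\beta)$,
$\Omega=\Sigma_{SS}^{-1}$ and $Q=(\bX_S^T\bX_S)^{-1}$. By \eqref{eq:reg},
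$\bX_i=\bX_S\beta+w$, where $w$ is independent of the other columns. If $k=0$,
skip Step 1 and omit all terms indexed by $S$.

\emph{Step 1: the inverse Gram matrix.} Let $\nu=n-k+1\geq n/2$. For a fixed
$v\neq0$,
\[
v^T\Omega v\,/\,v^TQv\sim\chi^2_\nu .
\]
Indeed, the ratio is unchanged by $(\bX_S,v)\mapsto(\bX_SA,A^Tv)$ for invertible
$A$, and by scaling $v$. So we may take $\Omega=I$ and $v=e_1$. The ratio is
then $1/Q_{11}$, the squared distance from a standard Gaussian vector in
$\mathbb{R}^n$ to the span of $k-1$ independent ones.

The largest eigenvalue $\mu$ of $\Omega$ is at most $\min\{\theta,1/\cmin\}$.
Use \eqref{eq:tails} with $\eta=1/(2\sqrt k)$, for which
$\eta/(1-\eta)\leq1/\sqrt k$. Except with probability
$2e^{-\nu/(32k)}\leq2e^{-t}$, we get
\[
|\nu\,v^TQv-v^T\Omega v|\leq\mu\|v\|^2/\sqrt k .
\]
This is trivially true for $v=0$ as well. Apply it to the $2k$ vectors
$v_\pm=\sqrt k\,e_a\pm s$, $a\in S$, which satisfy $\|v_+\|^2+\|v_-\|^2=4k$.
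Subtracting the two estimates gives $|\nu(Qs)_a-(\Omega s)_a|\leq\mu$, and
adding them gives $\nu(kQ_{aa}+s^TQs)\leq4k\mu$. As $|(\Omega s)_a|\leq\theta$,
it follows that
\begin{equation}
n|(Qs)_a|\leq4\theta,\qquad nQ_{aa}\leq8/\cmin,\qquad n\,s^TQs\leq8k/\cmin .
\label{eq:Q}
\end{equation}

\emph{Step 2: the candidate solution.} Define
\[
b=\beta+Q\bX_S^Tw-n\lambda Qs,\qquad
r=\bX_i-\bX_Sb=(I-\bX_SQ\bX_S^T)w+n\lambda\bX_SQs,
\]
and $\zeta=\bX_{F\setminus\{i\}}^Tr/(n\lambda)$, so that $\zeta_S=s$. Given
$\bX_S$, the variable $(Q\bX_S^Tw)_a$ is a centered Gaussian of variance at most
$\tau Q_{aa}$. Except with probability $e^{-t}$, its magnitude is at most
$\sqrt{2t\tau Q_{aa}}$. Then \eqref{eq:Q} and \eqref{eq:lassocond} give
$|b_a-\beta_a|<\beta_{\min}$, and so $\operatorname{sign}(b_a)=s_a$.

Except with probability $2e^{-t}$ we have $\|w\|^2\leq2n\tau$. The two terms of
$r$ are orthogonal, so then $\|r\|^2\leq2n\tau+8n\lambda^2k/\cmin$ by
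\eqref{eq:Q}. For $j\in F\setminus\overline N(i)$, write
$\bX_j=\bX_S\Omega\Sigma_{Sj}+z_j$. The vector $z_j$ is independent of
$(\bX_S,w)$, hence of $r$, and its entries are independent centered Gaussians of
variance at most $\tau$. Except with probability $e^{-t}$, we therefore have
$|z_j^Tr|\leq\sqrt{2t\tau}\,\|r\|$, which is less than $n\lambda\gamma$ by
\eqref{eq:lassocond}. By (A3),
\[
|\zeta_j|\leq|s^T\Omega\Sigma_{Sj}|+\frac{|z_j^Tr|}{n\lambda}
<(1-\gamma)+\gamma=1 .
\]
The exceptional events of Steps 1 and 2 have total probability at most
$(4k+2+p-1)e^{-t}\leq5pe^{-t}$.

\emph{Step 3: optimality.} Extend $b$ by zeros. Outside the exceptional events,
$\zeta^Tb=\|b\|_1$, so expanding the square gives
\[
\Phi(u)-\Phi(b)=\frac1{2n}\bigl\|\bX_{F\setminus\{i\}}(u-b)\bigr\|^2
+\lambda\bigl(\|u\|_1-\zeta^Tu\bigr).
\]
Both terms are nonnegative. The second vanishes only if $u$ is supported on $S$.
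The first then vanishes only if $u=b$, because $\bX_S$ almost surely has full
column rank. Thus $b$ is the unique minimizer, and its support is $S$.
\end{proof}

\end{document}
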